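\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\Span{\operatorname{span}}

\begin{document}
\title{\bf Convexity and Tractability of\\ Long-Horizon Inverse MDP Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of an MDP is revealed by knowing which actions likely led from one state to another?
Hutter and Hansen asked whether such inverse models $p(a_0...a_{n-1}|s_0s_n)$ allow one to recover the forward model, or to do without it, and arrived at polynomial equations which they conjectured to be NP-hard.
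We show that the problem becomes convex as the horizon $n$ grows, for every ergodic MDP and policy.
The forward models whose inverse models agree as $n\to\infty$ form a convex set of stationary flows, whose closure is an explicit polytope.
Uniqueness and the dimension of the solution set can be computed in polynomial time.
Every full-rank ergodic MDP is the unique solution under almost every policy.
Whether or not the solution is unique, linear programming turns noisy inverse models, at a horizon equal to the mixing time up to a logarithmic factor, into much longer inverse models and into a forward model that approximately reproduces them at long horizons.
No shorter order of horizon suffices in general.
\end{abstract}

\centerline{\small\bf Keywords}
\begin{quote}\small
inverse models; reinforcement learning; identifiability; convexity; linear programming; mixing time.
\end{quote}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
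\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A forward model $p(t|sa)$ and a policy $\pi(a|s)$ on $d$ states and $k\ge2$ actions generate trajectories $s_0a_0s_1a_1...$.
The \emph{$n$-step inverse model} is the posterior $p(a_0...a_{n-1}|s_0s_n)$ of the actions given the two end states.
Computing it from the forward model is routine. This paper is about the opposite direction.

\paragraph{Motivation.}
Inverse models propose plans for reaching a goal.
They are also a standard training signal for state representations, because they can ignore parts of the world that the agent does not influence \cite{EMK22,LIE22}.
One would therefore like to know exactly what they ignore, and whether a model trained at one horizon can be used at another.

Hutter and Hansen \cite{HH22} made these questions precise.
They settled horizon one, gave counter-examples for higher horizons, and found a linear relaxation that works if the solution is unique and certain rank conditions hold.
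In general they were left with a system of polynomial equations, conjectured to be NP-hard already at horizon two.
They asked what happens for aperiodic MDPs as the horizon tends to infinity.

\paragraph{Main questions.}
Call two ergodic models \emph{equivalent} if, for all end states, the total variation distance between their $n$-step inverse models tends to zero.
\begin{center}\em
Which forward models are equivalent to a given one, and can we find them?
\end{center}
In more detail:
\begin{itemize}\itemsep=0ex
\item[(i)] What does the set of equivalent models look like?
\item[(ii)] When is it a single point, and can this be decided efficiently?
\item[(iii)] Can longer inverse models be computed from shorter, noisy ones without any forward model?
\item[(iv)] Can some suitable forward model be found efficiently, even if it is not unique?
\end{itemize}
We answer all four for every ergodic model, with no assumption of randomness, rank or factorization.

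For (i), the right coordinates are the stationary probabilities $p(sat)$, which we call the flow.
In them the equivalence class is convex, and lies between an explicit polytope and its relative interior (Theorem~\ref{thm:main}).

For (ii), the polytope and its dimension are computable in polynomial time (Theorem~\ref{thm:gram}).
A strictly positive model is unique \emph{iff} the distribution of the state can be read off from that of the future actions, or from that of the past actions (Corollary~\ref{cor:dim}).
Every full-rank MDP is unique under almost every policy (Theorem~\ref{thm:policy}).

For (iii) and (iv), one algorithm does both (Theorem~\ref{thm:alg}).
Let $\tau$ be the mixing time and $\mu_*$ the least stationary probability.
Inverse models of horizon $O(\tau\log\frac{N}{\varepsilon\mu_*})$ yield all longer ones up to horizon $N$ to accuracy $\varepsilon$ in polynomial time.
A horizon of order $\tau\log\frac1{\mu_*}$ is necessary, even with exact data (Proposition~\ref{prop:lower}).

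Our results concern whole action sequences at long horizons.
Equivalence is weaker than exact agreement at all horizons, and we make no claim about the conjecture for horizon two.

\paragraph{Related work.}
The closest work is \cite{HH22}, whose matrix notation we adopt.
Multi-step inverse models provably support representation learning when the MDP has a block or exogenous structure \cite{EMK22,LIE22,MFR23}, subject to the corrections in \cite{LSZ24}.
Those papers recover an encoder and do not classify the compatible dynamics.
Recovering dynamics from $Q$-values \cite{LFG26} or from optimal actions \cite{Bat26} is a similar question about different data.

Several of our tools have familiar sources.
Stationary flows are the variables of the classical linear program for MDPs \cite{Man60}.
The action process is a hidden Markov model, and the subspaces $U$ and $V$ below are relatives of the observable functions of filtering theory \cite{vH09}.
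That ergodic chains need not forget their initial state given the observations goes back to \cite{Kai75}; see also \cite{CvH10}.
In realization theory, transition matrices are linearly constrained once a nonnegative factorization of the Hankel matrix has been fixed \cite{FGS06}.
Here the inverse models play the role of those factors.
Kronecker squares are a standard tool for matrix products \cite{BN05}, and Lemma~\ref{lem:splice} adapts the idea of comparing Markov chains through their flows \cite{DS93}.

\paragraph{Contents.}
Section~\ref{sec:form} sets up notation and Section~\ref{sec:cases} gives examples.
Section~\ref{sec:unique} classifies equivalent models.
Section~\ref{sec:alg} gives the algorithm.
Section~\ref{sec:cc} treats the complexity of uniqueness and the necessary horizon, and Section~\ref{sec:conc} concludes.
The appendices contain a list of notation (\ref{app:not}), two longer proofs (\ref{app:policy},\,\ref{app:fwd}), and a counter-example (\ref{app:lower}).

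%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formalization and Preliminaries}\label{sec:form}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Notation.}
A \emph{model} $M$ consists of the $d\times d$ matrices $M^a_{st}:=\pi(a|s)p(t|sa)$ for $a\in\{0,...,k-1\}$.
An index $+$ is summed over, so $M^+$ is the state transition matrix.
We call $M$ \emph{ergodic} if $M^+$ is irreducible and aperiodic.
Its stationary distribution is then a column vector $\mu>0$, with least entry $\mu_*$ and diagonal matrix $D_\mu$.
Throughout, $M$ is ergodic.
A second model is called $W$, its stationary distribution $\nu$, and its other derived quantities carry a tilde.
We do not assume that the two policies agree.
The all-one vector is $\one$, the unit vectors are $e_t$, and $\odot$, $\oslash$, $|\cdot|$ act element-wise.

For a word $w=a_0...a_{n-1}$ let $M^w:=M^{a_0}\cdots M^{a_{n-1}}$.
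A \emph{family} $X$ of length $n$ has one matrix $X^w$ for each word of length $n$.
Families multiply by concatenation, $(XY)^{ww'}:=X^wY^{w'}$, and a single matrix or vector is a family of length $0$.
Thus $M_n:=(M^w)_{|w|=n}$ is the $n$-fold product of $M$. We use
\[
 \|X\|:=\max_{st}\sum_w|X^w_{st}|,\qquad
 \|X\|_1:=\sum_{wst}|X^w_{st}|,\qquad
 \|X\|\le\|X\|_1\le d^2\|X\| .
\]

\paragraph{Inverse models and kernels.}
The $n$-step inverse model $B_n$, the \emph{kernel} $K_n$, and the \emph{backward model} $R$ are the families
\[
 B^w:=M^w\oslash(M^+)^n,\qquad K^w:=M^wD_\mu^{-1},\qquad R^a:=D_\mu M^aD_\mu^{-1}.
\]
Ergodicity says precisely that $B_n$ contains no $0/0$ for large $n$.
Inverse models do not compose in general, but kernels do:
\begin{equation}\label{eq:comp}
 K_{m+n}~=~M_mK_n~=~K_mR_n~=~K_mD_\mu K_n .
\end{equation}
The rows of $M^+$ and the columns of $R^+$ sum to one. Hence for all families $X,Y$ and every probability vector $\nu$,
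\begin{equation}\label{eq:contr}
 \|MX\|\le\|X\|,\qquad \|XR\|\le\|X\|,\qquad \|XD_\nu Y\|\le\|X\|\,\|Y\| .
\end{equation}
Also $\|XY\|\le d\|X\|\|Y\|$ and $\|K_n\|\le1/\mu_*$.
Let $\tau$ be the least $n\ge1$ for which every row of $(M^+)^n$ is within total variation $\frac14$ of $\mu$.
By the standard decay bound \cite[Ch.\,4]{LP17},
\begin{equation}\label{eq:delta}
 \delta_n:=\max_{st}\big|[(M^+)^n]_{st}/\mu_t-1\big|~\le~2^{-\lfloor n/\tau\rfloor}/\mu_* .
\end{equation}
The sequence $\delta_n$ is non-increasing, and $\|K_n-B_n\|=\delta_n$ once $B_n$ is defined.
So at long horizons the inverse model shows us the kernel, although we know neither $M$ nor $\mu$.

\paragraph{Formulation of the uniqueness question.}
Ergodic models $W$ and $M$ are \emph{equivalent} if $\|\tilde B_n-B_n\|\to0$. By \eqref{eq:delta},
\[
 W\sim M\quad\Longleftrightarrow\quad\|\tilde K_n-K_n\|\to0 .
\]
We call $M$ \emph{determined} if $W\sim M$ implies $W=M$.
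In that case $M$ is in particular the only model with exactly its inverse models.

A \emph{flow} is a nonnegative family $G$ of length one and total mass one with $G^+_{s+}=G^+_{+s}=:\nu_s$ for all $s$.
Note that $\nu$ is linear in $G$.
If $\nu>0$, then $W:=D_\nu^{-1}G$ is a model with stationary distribution $\nu$ and backward model $\tilde R=GD_\nu^{-1}$.
The flow of $M$ is $F:=D_\mu M$.

\paragraph{What a model remembers.}
Think of a row vector $\ell$ as a perturbation of the initial distribution.
The sequence $\|\ell M_n\|_1$ measures its effect on the joint law of the actions and the final state, and is non-increasing.
We say that $M$ \emph{forgets} $\ell$ if it tends to zero.
The forgotten vectors form a subspace $\cN$, which is \emph{invariant}: $\cN M^a\subseteq\cN$ for all $a$. Define
\[
 U:=\{u\in\RR^d:\ \ell u=0\text{ for all }\ell\in\cN\}.
\]
Then $M^aU\subseteq U$, and $\one\in U$ because $|\ell\one|\le\|\ell M_n\|_1$.
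Let $V$ be the corresponding space for the time-reversed model $M^{*a}:=(R^a)^\top$, which is also ergodic.
Let $\Pi_U$ and $\Pi_V$ be the orthogonal projectors.

\begin{lemma}[Long kernels see exactly $U$ and $V$]\label{lem:see}
We have $\|(\Id-\Pi_U)K_n\|\to0$ and $\|K_n(\Id-\Pi_V)\|\to0$.
There is a $\kappa\in(0,1]$ such that for all $n$ and all families $X$,
\[
 \|XK_n\|\ge\kappa\|X\Pi_U\|\qquad\text{and}\qquad\|K_nX\|\ge\kappa\|\Pi_VX\| .
\]
\end{lemma}
\begin{proof}
The rows of $\Id-\Pi_U$ lie in $\cN$, which gives the first limit.
The seminorms $\phi(\ell):=\lim_n\|\ell M_n\|_1$ and $\|\ell\Pi_U\|_1$ have the same null space $\cN$, so they agree up to constant factors.
Now apply $\|\ell K_n\|_1\ge\|\ell M_n\|_1\ge\phi(\ell)$ to every row of every $X^w$ and sum.
The claims about $V$ follow by time reversal, which transposes $K^w$ and reverses $w$.
\end{proof}

Call $\ell\ne0$ \emph{separated} if $|\ell M^w|=|\ell|M^w$ for all $w$.
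This says that no word can lead to the same state both from a state with $\ell_x>0$ and from a state with $\ell_y<0$.
It depends only on the support of $M$, and remains true if the support shrinks.

\begin{lemma}[Forgetting is cancellation]\label{lem:cancel}
An invariant subspace $L$ of row vectors lies in $\cN$ iff it contains no separated vector.
\end{lemma}
\begin{proof}
By the equality case of the triangle inequality, $\ell\ne0$ is separated iff $\|\ell M_n\|_1=\|\ell\|_1$ for all $n$. Such an $\ell$ is not forgotten.
Conversely, suppose $L$ has no separated vector.
The nested compact sets $\{\ell\in L:\|\ell M_n\|_1=\|\ell\|_1=1\}$ then have empty intersection, so one of them is empty.
For that $n$ there is a $\lambda<1$ with $\|\ell M_n\|_1\le\lambda\|\ell\|_1$ on $L$.
By invariance this can be iterated, so $L\subseteq\cN$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
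\section{Special Cases}\label{sec:cases}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Tensor products.}
If $M^a=\dot M^a\otimes\ddot M$, the inverse models do not depend on the uncontrolled factor $\ddot M$ \cite{HH22}.
All ergodic choices of $\ddot M$ are equivalent, so classes can be large.

\paragraph{Permutations.}
If every action permutes the states, every $\ell\ne0$ is separated. Hence $U=\RR^d$ for any ergodic policy.

\paragraph{Noisy parity.}
Let $d=k=2$ and let the policy be uniform.
The action is added to the state modulo 2, and the result is flipped with probability $\varepsilon$.
Then $B^w_{st}=2^{-n}(1\pm(1-2\varepsilon)^n)$.
All $0<\varepsilon<1$ are equivalent, but $\varepsilon=0$ is not equivalent to them.
So classes need not be closed, and short horizons can carry information that is lost in the limit.

\paragraph{Strictly positive models.}
If all $M^a_{st}>0$, then
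\begin{equation}\label{eq:pos}
 U=\Span_w\{M^w\one\}\qquad\text{and}\qquad V=\Span_w\{M^{*w}\one\}.
\end{equation}
Indeed, the first span always lies in $U$.
Its annihilator is invariant, and each nonzero element of the annihilator has entries of both signs, so is not separated.
Lemma~\ref{lem:cancel} gives equality, and the same argument applies to $M^*$.
The vector $M^w\one$ lists, for each state, the probability that the next actions are $w$.
Likewise $M^{*w}\one$ lists the probabilities of the preceding actions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{(Non)Uniqueness at Long Horizons}\label{sec:unique}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Matching $n$-step inverse models is a polynomial condition on $W$ whose degree grows with $n$.
We first extract from it three conditions that are linear in the flow. We then show that, apart from boundary points, they are all there is.

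\paragraph{Linear conditions.}
If $W$ had the same kernels as $M$, then \eqref{eq:comp} for $W$ would make the left sides below vanish. The right sides use \eqref{eq:comp} for $M$:
\begin{equation}\label{eq:res}
\begin{aligned}
 GK_h-D_\nu K_{h+1}&~=~(G-D_\nu M)K_h,\\
 K_hG-K_{h+1}D_\nu&~=~K_h(G-RD_\nu),\\
 K_hD_\nu K_h-K_{2h}&~=~K_h(D_\nu-D_\mu)K_h .
\end{aligned}
\end{equation}
Let the \emph{residual} $r_h(G)$ be the largest of the norms of these three families.
Lemma~\ref{lem:see} suggests replacing the kernels on the right by projectors.
So let $\cP(M)$ be the polytope of all flows $G$ with
\begin{equation}\label{eq:poly}
 (G-D_\nu M)\Pi_U=0,\qquad \Pi_V(G-RD_\nu)=0,\qquad \Pi_V(D_\nu-D_\mu)\Pi_U=0 .
\end{equation}
It contains $F$.
In words, $W$ predicts the features in $U$ as $M$ does, retrodicts the features in $V$ as $M$ does, and gives their products the same stationary mean.
Since $\one\in U$, the first equation includes equality of the policies.

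Let $\bar r(G)$ be the largest norm of the three left sides in \eqref{eq:poly}.
The inequalities of Lemma~\ref{lem:see} give
\begin{equation}\label{eq:viol}
 r_h(G)~\ge~\kappa^2\,\bar r(G)\qquad\text{for all }h .
\end{equation}
If $\bar r(G)=0$, then $r_h(G)\to0$ by the limits in the same lemma. Therefore
\begin{equation}\label{eq:iff}
 G\in\cP(M)\quad\Longleftrightarrow\quad r_h(G)\to0 .
\end{equation}
The left sides of \eqref{eq:res} involve $M$ only through its kernels, so equivalent models have the same polytope.

\begin{theorem}[Classification of equivalent models]\label{thm:main}
Let $M$ be any ergodic model.
\begin{itemize}\itemsep=0ex
\item[(a)] An ergodic model $W$ with flow $G$ is equivalent to $M$ iff $G\in\cP(M)$ and $\tilde U=U$.
\item[(b)] Every $G\in\cP(M)$ whose support contains that of $F$ is the flow of an ergodic model equivalent to $M$.
\item[(c)] The flows of the models equivalent to $M$ form a convex subset of $\cP(M)$ which contains its relative interior.
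\end{itemize}
In particular, $M$ is determined iff $\cP(M)$ is a single point.
\end{theorem}

\begin{proof}
(a) Let $W\sim M$. A vector $\ell$ is forgotten iff $\|\ell K_h\|\to0$, so $\tilde U=U$.
The left sides of \eqref{eq:res} vanish with $\tilde K$ in place of $K$. Hence $r_h(G)\to0$, and $G\in\cP(M)$ by \eqref{eq:iff}.

For the converse we assume only that $G\in\cP(M)$ and that $W$ forgets every $\ell\in\cN$.
By \eqref{eq:poly}, $W^a$ and $M^a$ agree on $U$, and $M^a$ maps $U$ into itself. Hence $W_h\Pi_U=M_h\Pi_U$.
In the same way $\Pi_V\tilde R_n=\Pi_VR_n$.
Since $\tilde K_{h+n}=W_h\tilde K_n$ and $D_\nu\tilde K_n=\tilde R_n$,
\begin{equation}\label{eq:key}
 \tilde K_{h+n}-K_{h+n}~=~\Delta\tilde K_n+(K_h\tilde R_n-K_{h+n}),
 \qquad\text{where}\quad\Delta:=W_h-K_hD_\nu .
\end{equation}
The bracket equals $K_h(\Id-\Pi_V)(\tilde R_n-R_n)$, so its norm is at most $2\|K_h(\Id-\Pi_V)\|$ for all $n$.
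By the third equation of \eqref{eq:poly},
\[
 \Delta\Pi_U~=~K_h(D_\mu-D_\nu)\Pi_U~=~K_h(\Id-\Pi_V)(D_\mu-D_\nu)\Pi_U .
\]
By Lemma~\ref{lem:see}, both the bracket and $\Delta\Pi_U$ tend to zero as $h\to\infty$.
As $n\to\infty$, $(\Id-\Pi_U)\tilde K_n\to0$ because $W$ forgets $\cN$.
The families $\Delta$ and $\tilde K_n$ are bounded, so
$\Delta\tilde K_n=\Delta\Pi_U\tilde K_n+\Delta(\Id-\Pi_U)\tilde K_n\to0$ as $h,n\to\infty$.
Thus $W\sim M$.

(b) The support condition makes $\nu$ positive and $W$ ergodic.
For $\ell\in\cN$ and $u\in U$ we have $\ell W^au=\ell M^au=0$, so $\cN$ is also invariant under $W$.
A vector separated for $W$ is separated for $M$, so $\cN$ contains none.
By Lemma~\ref{lem:cancel}, $W$ forgets all of $\cN$. The proof of (a) now gives $W\sim M$.

(c) Let $G'$ and $G''$ be the flows of models $W'\sim M$ and $W''\sim M$.
A proper convex combination of them lies in $\cP(M)=\cP(W')$, and its support contains that of $G'$.
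Apply (b) with $W'$ in place of $M$.
Finally, a coordinate that vanishes at a relative interior point vanishes on all of $\cP(M)$, so (b) covers all such points.
\end{proof}

Noisy parity shows that boundary points can really be missing from the class.
Further linear information is easy to add.
For example, the one-step inverse model imposes $G^a=B^a\odot G^+$ on the support of $M^+$, and $G=0$ elsewhere.
This cuts out a smaller polytope containing $F$, and (b) again covers its relative interior.

\paragraph{A canonical solution.}
Hutter and Hansen suggested maximum entropy as a way of choosing among solutions.
At long horizons this always works, and is a concave maximization problem.

\begin{corollary}[Maximum entropy]\label{cor:ent}
The entropy rate $-\sum_{sat}G^a_{st}\log(G^a_{st}/\nu_s)$ has exactly one maximizer on $\cP(M)$, and it is the flow of a model equivalent to $M$.
\end{corollary}
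\begin{proof}
The contribution of each state $s$ is continuous and concave in $G$. Let $G$ be a maximizer.
Suppose $\nu_s>0$ and $G^a_{st}=0<F^a_{st}$.
Moving to $(1-\varepsilon)G+\varepsilon F$ then gains order $\varepsilon\log\frac1\varepsilon$ at $s$ and loses $O(\varepsilon)$ elsewhere, a contradiction.
So the support of $\nu$ is closed under the transitions of $M$, hence contains all states, and Theorem~\ref{thm:main}(b) applies.
By strict concavity of entropy, two maximizers have the same conditional distributions $G^\cdot_{s\cdot}/\nu_s$.
They define the same ergodic model and therefore coincide.
\end{proof}

\paragraph{Counting solutions.}
For positive models the dimension has a closed form.
Let $d_U$, $d_V$ and $d_{UV}$ be the dimensions of $U$, $V$ and $\Span\{u\odot v:u\in U,v\in V\}$.

\begin{corollary}[Solution dimension]\label{cor:dim}
If all $M^a_{st}>0$, then $U$ and $V$ are given by \eqref{eq:pos}, and
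\[
 \dim\cP(M)~=~k(d-d_U)(d-d_V)+d-d_{UV}.
\]
Hence $M$ is determined iff $U=\RR^d$ or $V=\RR^d$.
\end{corollary}
\begin{proof}
No inequality is active at $F$, so we count the solutions $(\Gamma,\gamma)=(G-F,\nu-\mu)$ of
\[
 \Gamma^au=D_\gamma M^au,\qquad v^\top\Gamma^a=v^\top R^aD_\gamma,\qquad v^\top D_\gamma u=0
 \qquad(u\in U,\ v\in V).
\]
The choices $u=\one$ and $v=\one$ show that these imply the linear constraints defining a flow.
The third equation leaves $d-d_{UV}$ dimensions for $\gamma$.
Given $\gamma$, the first two prescribe $\Gamma^a$ on $U$ from the right and on $V$ from the left.
They are compatible, since by invariance of $U$ and $V$ both give $v^\top\Gamma^au=0$.
So each $\Gamma^a$ has $(d-d_U)(d-d_V)$ free parameters.
If $U$ or $V$ is $\RR^d$, then $d_{UV}=d$, because the other space contains $\one$.
\end{proof}

If the policy does not depend on the state, $U$ consists of the constants.
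The corollary then says that a positive MDP is determined \emph{iff} the state distributions reachable from $\mu$ by fixed action sequences span $\RR^d$.
This is an exact version of the belief that inverse models capture what is controllable.

\paragraph{Almost every policy.}
An agent cannot choose its environment, but it can choose its policy.
A policy that depends on the state enlarges $U$, since the actions then act as measurements of the state.

\begin{theorem}[Full rank suffices for almost every policy]\label{thm:policy}
Fix transition matrices $T^a_{st}=p(t|sa)$ such that $T^+$ is irreducible and aperiodic, and $M^+$ is invertible for at least one policy.
Then for Lebesgue-almost every policy, $U=\RR^d$ and $M$ is determined.
\end{theorem}

The proof is in Appendix~\ref{app:policy}.
A single invertible action, such as one that leaves the state unchanged, satisfies the rank condition.
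The theorem includes full-rank tensor products.
For them, the blindness of inverse models to uncontrolled dynamics is confined to a null set of policies.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear Programming}\label{sec:alg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The polytope is defined through the unknown $M$, but the left sides of \eqref{eq:res} can be estimated from inverse models alone.

\paragraph{Access to the data.}
Fix an accuracy $0<\alpha\le1$ and a horizon $h\ge1$ with $\delta_h\le\alpha/2$.
By \eqref{eq:delta}, $h=\tau\lceil\log_2\frac2{\alpha\mu_*}\rceil$ will do.
For $h\le j\le2h$ we are given learned inverse models $\hat B_j$ with $\|\hat B_j-B_j\|\le\alpha/2$, so that
\begin{equation}\label{eq:data}
 \|\hat B_j-K_j\|\le\alpha,\qquad\text{and}\qquad\|K_n\|\le2\quad\text{for all }n\ge h .
\end{equation}
We do not need tables with $k^j$ entries.
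We assume only that, for each $(s,t)$, $\hat B^{\,\cdot}_{st}$ is a probability distribution on words which we can sample from and evaluate, as with an autoregressive network.
The policy need not be known.

\paragraph{Estimating the residual.}
Replace $K$ by $\hat B$ on the left sides of \eqref{eq:res}.
By \eqref{eq:contr} and \eqref{eq:data} this changes the three norms by at most $2\alpha$, $2\alpha$ and $4\alpha$.
Their maximum is now the largest of $3d^2$ expressions of the form
\[
 \sum_w\Big|\sum_{i=1}^mb_i\,p_i(w)\Big|~=~\EE_{w\sim\bar p}\,\Big|\sum_{i=1}^mb_i\frac{p_i(w)}{\bar p(w)}\Big|,
 \qquad \bar p:=\frac1m\sum_{i=1}^mp_i .
\]
Here $m\le kd+1$, each $b_i\in[-1,1]$ is affine in $G$, and each $p_i$ is a distribution we can sample and evaluate:
an entry of some $\hat B_j$, possibly with one fixed letter attached, or a product of two entries.
The integrand is at most $m$, and is $m$-Lipschitz in $b$ for the maximum norm.
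By Hoeffding's inequality and a union bound over a grid of mesh $\alpha/4m$, averages over $O(m^3\alpha^{-2}\log\frac{md}{\alpha\beta})$ samples approximate all these expressions to within $\alpha$, uniformly in $b$, with probability at least $1-\beta$.
Let $\hat r(G)$ be the largest of the averages. It is convex and piecewise linear, and on this event
\begin{equation}\label{eq:est}
 |\hat r(G)-r_h(G)|\le5\alpha\qquad\text{for all flows }G .
\end{equation}

\paragraph{Algorithm.}
Theorem~\ref{thm:main} warns us to stay away from the boundary, so we average many solutions.
\begin{itemize}\itemsep=0ex
\item Draw the samples that define $\hat r$.
\item Let $\hat\cP$ be the set of flows $G$ with $\hat r(G)\le5\alpha$.
\item For each of the $kd^2$ triples $(s,a,t)$, maximize $G^a_{st}$ over $\hat\cP$. This is a linear program.
\item Let $G$ be the average of the maximizers, and $\nu$ its state marginal.
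\item Return the forward model $W:=D_\nu^{-1}G$.
\item For $n\ge h$ return the inverse model
$C_n:=\hat B_hD_\nu\hat B_hD_\nu\cdots\hat B_hD_\nu\hat B_j$,
with $\lfloor n/h\rfloor$ factors $\hat B$, the last of length $h\le j<2h$.
\end{itemize}
The running time is polynomial in $d$, $k$, $h$, $1/\alpha$, $\log(1/\beta)$ and the bit length of the evaluated probabilities.
The model $C_n$ uses no transition probabilities.
To sample from it, draw waypoints independently from $\nu$ and connect them with the given inverse models.

\begin{theorem}[Composing inverse models and inferring a forward model]\label{thm:alg}
For every ergodic $M$, with probability at least $1-\beta$, the following hold for all $n\ge h$.
\begin{itemize}\itemsep=0.3ex
\item[(a)] $\|C_n-B_n\|\le12\alpha n/h$.
\item[(b)] $W$ is ergodic, and with $\Lambda:=k^2d^4/\mu_*^3$ its inverse models satisfy
\[
 \|\tilde B_{h+n}-B_{h+n}\|~\le~\Lambda h\,\big(6/\sqrt n+300\,\alpha n\big)
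\]
whenever the right side is below the trivial bound $2$.
\item[(c)] $G$ is within $O(\alpha)$ of $\cP(M)$. If $M$ is determined, then $\|W-M\|=O(\alpha)$. The constants here depend only on $M$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume \eqref{eq:est}. Since $r_h(F)=0$, the convex set $\hat\cP$ contains $F$. Hence
\begin{equation}\label{eq:out}
 r_h(G)\le10\alpha\qquad\text{and}\qquad G\ge cF\quad\text{with}\quad c:=1/(kd^2).
\end{equation}
(a) For $n<2h$ we have $\|C_n-K_n\|\le\alpha$. For $n\ge2h$,
\[
 C_n-K_n=\hat B_hD_\nu(C_{n-h}-K_{n-h})+(\hat B_h-K_h)D_\nu K_{n-h}+(K_hD_\nu K_h-K_{2h})R_{n-2h}.
\]
By \eqref{eq:contr} the three terms have norms at most $\|C_{n-h}-K_{n-h}\|$, $2\alpha$ and $10\alpha$.
Induction and $\|K_n-B_n\|\le\alpha$ give the claim.

(b) This is a quantitative form of Theorem~\ref{thm:main}(b). It is derived from \eqref{eq:out} in Appendix~\ref{app:fwd}.

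(c) By \eqref{eq:viol}, $\bar r(G)\le10\alpha/\kappa^2$.
Hoffman's bound \cite{Hof52} states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints.
This gives the first claim. The second follows from $\cP(M)=\{F\}$ and $\nu\ge c\mu$.
\end{proof}

\paragraph{Choice of parameters.}
For $\alpha=\varepsilon/(12N)$, part (a) gives accuracy $\varepsilon$ at all horizons from $h$ to $N$.
For $\alpha=\varepsilon/(600\Lambda N^2)$, part (b) gives accuracy $\varepsilon$ whenever $(12\Lambda h/\varepsilon)^2\le n\le N$.
So the required horizon grows logarithmically in $N$, and the required accuracy is inverse polynomial.
Neither part needs uniqueness, and $\nu$ and $W$ may be far from $\mu$ and $M$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computational Complexity}\label{sec:cc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

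\paragraph{Deciding uniqueness.}
To write down $\cP(M)$ we need $U$ and $V$.
They are defined by limits of exponentially long sums, and the permutation example shows that \eqref{eq:pos} fails in general.
They can nevertheless be found by linear algebra. Consider the linear map
\[
 \Phi(X):=\sum_aM^aX(M^a)^\top,\qquad\text{so that}\qquad\Phi^n(\Id)=\sum_{|w|=n}M^w(M^w)^\top .
\]

\begin{theorem}[Uniqueness is decidable in polynomial time]\label{thm:gram}
For every ergodic $M$ there is a $\rho>0$ such that $\rho^{-n}\Phi^n(\Id)$ has a nonzero Ces\`aro limit $H$, and $U$ is the range of $H$.
For rational $M$ one can compute $\cP(M)$ and its dimension, and so decide whether $M$ is determined, in polynomial time.
\end{theorem}

\begin{proof}
\emph{Existence of $H$.}
View $\Phi$ as the nonnegative matrix $\sum_aM^a\otimes M^a$ on pairs of states.
The pairs $(s,s)$ carry a copy of the graph of $M^+$, so they lie in one aperiodic strongly connected component.
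Let $\rho$ be the Perron root of that component.
A diagonal entry of $\Phi^n(\Id)$ sums over paths between such pairs, and these paths stay in the component.
By the Perron--Frobenius theorem, the diagonal of $\rho^{-n}\Phi^n(\Id)$ converges to a positive vector.
The matrices are positive semidefinite, hence bounded.
A bounded orbit of a linear map has a Ces\`aro limit, which is a fixed point.
So $H$ exists, is positive semidefinite with nonnegative entries and positive diagonal, and $\Phi(H)=\rho H$.

\emph{The range of $H$.}
Let $Q(\ell):=\ell H\ell^\top$. It is strictly increasing in each coordinate on nonnegative vectors, and
\[
 \sum_{|w|=n}Q(\ell M^w)=\rho^nQ(\ell).
\]
In particular, the subspace $\{Q=0\}$ is invariant.
If $\ell$ is separated, then $\ell\Phi^n(\Id)\ell^\top=|\ell|\Phi^n(\Id)|\ell|^\top$ for all $n$, so $Q(\ell)=Q(|\ell|)>0$.
Lemma~\ref{lem:cancel} gives $\{Q=0\}\subseteq\cN$.

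For the reverse inclusion, assume $\cN\ne\{0\}$. Let $\ell$ maximize $Q(\ell)/Q(|\ell|)$ on the unit sphere of $\cN$, with value $\lambda$. Since $\cN$ is invariant,
\[
 \rho^nQ(\ell)=\sum_wQ(\ell M^w)\le\lambda\sum_wQ(|\ell M^w|)\le\lambda\sum_wQ(|\ell|M^w)=\lambda\rho^nQ(|\ell|)=\rho^nQ(\ell).
\]
If $\lambda>0$, equality and strict monotonicity force $|\ell M^w|=|\ell|M^w$ for all $w$.
Then $\ell$ is separated, which is impossible in $\cN$.
So $\lambda=0$, $\cN=\{Q=0\}$, and $U$ is the range of $H$.

\emph{Computation.}
Let $f$ be the monic polynomial of least degree with $f(\Phi)(\Id)=0$. It is rational and of degree at most $d^2$.
Boundedness of the orbit and $H\ne0$ show that $\rho$ is a simple root of $f$ and its largest real root.
Therefore $H=g(\Phi)(\Id)/g(\rho)$ with $g(x):=f(x)/(x-\rho)$.
Time reversal transposes $\Phi$ up to a diagonal similarity and so leaves $\rho$ unchanged.
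Thus \eqref{eq:poly} has coefficients in the field $\mathbb Q(\rho)$ of degree at most $d^2$, which we obtain by factoring $f$ in polynomial time \cite{LLL82}.
Linear algebra and linear programming over a real number field take time polynomial in the input size and the degree of the field \cite{Bel01}.
Maximizing each coordinate over $\cP(M)$ identifies those that vanish identically.
Together with the defining equations, they give the affine hull of $\cP(M)$ and hence its dimension.
\end{proof}

\paragraph{The necessary horizon.}
Theorem~\ref{thm:alg} waits for the chain to mix. This cannot be avoided, even with exact data and unlimited computation.

\begin{proposition}[Shorter horizons do not suffice]\label{prop:lower}
For all $0<\sigma\le\frac12$ and $h\ge1$ there are two ergodic models with $4h+3$ states, two actions, the uniform policy and the same support, both with $\tau\le\lceil2/\sigma\rceil$ and $\mu_*\ge\sigma(1-\sigma)^{h+1}/8$, such that
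\[
 \tilde B_n=B_n\quad\text{for all }n\le h,\qquad\text{but}\qquad\|\tilde B_{h+1}-B_{h+1}\|\ge1 .
\]
\end{proposition}

The construction is in Appendix~\ref{app:lower}.
For $h\ge\frac1\sigma\log\frac1\sigma$ it has $\tau\log\frac1{\mu_*}=O(h)$.
Hence the horizon $O(\tau\log\frac N{\varepsilon\mu_*})$ of Theorem~\ref{thm:alg}(a) is worst-case optimal up to a constant factor when $N/\varepsilon$ is polynomial in $1/\mu_*$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Summary.}
In the long-horizon limit, the inverse models of an ergodic MDP retain the forward dynamics on $U$, the backward dynamics on $V$, and the stationary pairing between these spaces. They retain nothing else.
These are linear conditions on the flow.
As a result, uniqueness can be decided, inverse models can be composed, and a forward model can be fitted, all in polynomial time.

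\paragraph{Open Problems.}
First-action models $p(a_0|s_0s_n)$ converge to the policy, so they need a finer notion of limit than ours.
We have not optimized the exponents in Theorem~\ref{thm:alg}(b), and do not know whether its dependence on $1/\mu_*$ can be made logarithmic.
It would also be useful to fit the waypoint distribution $\nu$ without enumerating the states.

\paragraph{Discussion.}
The algebraic difficulty in \cite{HH22} comes from the unknown denominator $(M^+)^n$ of the inverse model.
Mixing makes this denominator independent of the start state, and the remaining factor is absorbed by passing to flows.
In practice this suggests training an inverse model somewhat beyond the mixing time, fitting one distribution of waypoints, and obtaining longer horizons by concatenation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
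\section{List of Notation}\label{app:not}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{tabular}{ll}
{\bf Symbol} & {\bf Explanation}\\
$d,\ k$ & numbers of states and actions\\
$M,\ \mu,\ F$ & true model, its stationary distribution, its flow\\
$W,\ \nu,\ G$ & second model, its stationary distribution, its flow\\
$B_n,\ K_n,\ R_n$ & $n$-step inverse model, kernel, backward model (with tilde for $W$)\\
$\tau,\ \mu_*$ & mixing time and least stationary probability\\
$\cN$ & row vectors forgotten by $M$\\
$U,\ V$ & annihilator of $\cN$, and its time-reversed counterpart\\
$r_h,\ \cP(M)$ & residual \eqref{eq:res} and polytope \eqref{eq:poly}\\
$\hat B_j,\ \alpha$ & learned inverse models and their accuracy
\end{tabular}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uniqueness for Almost Every Policy}\label{app:policy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

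We prove Theorem~\ref{thm:policy}.
Treat $\theta_{sa}:=\pi(a|s)$ for $a\ge1$ as indeterminates, with $\pi(0|s)=1-\sum_{a\ge1}\theta_{sa}$.
Call $\theta_s:=(\theta_{sa})_{a\ge1}$ the \emph{block} of state $s$.
With further indeterminates $z_0,...,z_{k-1}$ put
\[
 Y:=\sum_az_aM^a,\qquad \chi:=\det(\Id-Y),\qquad A:=(\Id-Y)^{-1},\qquad E^a:=z_aT^a-z_0T^0 .
\]
Then $Y_{xy}=z_0T^0_{xy}+\sum_{a\ge1}\theta_{xa}E^a_{xy}$, and $A=\sum_n(Y)^n$ as a power series in $z$.
The plan is to show that $\chi$ is irreducible, whereas a proper invariant subspace would factor it.

\paragraph{Step 1: For all $s\ne t$ there is an $a\ge1$ with $[E^aA]_{st}\ne0$.}
Fix $t$. Let $S_j$ be the set of states whose shortest path to $t$ in the graph of $T^+$ has length $j$.
For $y\in S_j$ let $g_y:=[(Y)^j]_{yt}$.
This polynomial involves only the blocks of states in $S_1\cup...\cup S_j$.
We show by induction that the $g_y$ with $y\in S_j$ are linearly independent over $\RR(z)$.
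For $j=0$ there is only $g_t=1$.

For $x\in S_{j+1}$ we have $g_x=\sum_{y\in S_j}Y_{xy}g_y$, so
\begin{equation}\label{eq:dg}
 \partial g_x/\partial\theta_{xa}~=~\sum_{y\in S_j}E^a_{xy}\,g_y .
\end{equation}
There are $y\in S_j$ and $b$ with $T^b_{xy}>0$.
Hence $E^a_{xy}\ne0$, where $a=b$ if $b\ge1$ and $a=1$ otherwise.
By the induction hypothesis, \eqref{eq:dg} is nonzero for this $a$.
No other $g_{x'}$ with $x'\in S_{j+1}$ contains $\theta_{xa}$, which completes the induction.

Every $s\ne t$ lies in some $S_{j+1}$.
Expression \eqref{eq:dg} for $x=s$ is the part of $[E^aA]_{st}$ of degree $j+1$ in $z$, so $[E^aA]_{st}\ne0$.

\paragraph{Step 2: $\chi$ is irreducible in $\RR[\theta,z]$.}
Suppose $\chi=\chi_1\chi_2$ with both factors non-constant.
A block $\theta_s$ occurs only in row $s$ of $Y$, and affinely, so it occurs in at most one factor.
Each factor contains some block.
Otherwise, substituting the policies ``always $0$'' and ``always $1$'' would show that it divides both $\det(\Id-z_0T^0)$ and $\det(\Id-z_1T^1)$, and it would be constant.

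So there are $s\ne t$ with $\theta_s$ only in $\chi_1$ and $\theta_t$ only in $\chi_2$.
For all $a,b\ge1$, using $\partial Y/\partial\theta_{sa}=e_se_s^\top E^a$,
\[
 0~=~\frac{\partial^2\log\chi}{\partial\theta_{tb}\,\partial\theta_{sa}}
 ~=~-\frac{\partial[E^aA]_{ss}}{\partial\theta_{tb}}~=~-[E^aA]_{st}\,[E^bA]_{ts}.
\]
This contradicts Step 1.

\paragraph{Step 3: Conclusion.}
The polynomial $\det Y$ is nonzero, since at $z=(1,...,1)$ it equals $\det M^+$.
So $\chi$ has degree $d$ in $z$.
Over the field $\RR(\theta)$, the span of the vectors $M^w\one$ is nonzero and is mapped into itself by every $M^a$.
Suppose its dimension is $j<d$.
Block triangularization then factors $\chi$ over $\RR(\theta)$ into polynomials in $z$ of degrees at most $j$ and $d-j$.
These degrees add up to $d$, so both are positive.
By Gauss's lemma this contradicts Step 2.

Hence some $d$ of the vectors $M^w\one$ have a determinant that is a nonzero polynomial in $\theta$.
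For every strictly positive policy outside its zero set, $M$ is ergodic and $U=\RR^d$.
The first equation of \eqref{eq:poly} then reads $G=D_\nu M$.
Since $G$ is a flow, $\nu$ is stationary for $M$, so $G=F$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Accuracy of the Inferred Forward Model}\label{app:fwd}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We prove Theorem~\ref{thm:alg}(b).
Since $G\ge cF$, the model $W$ is ergodic and $\nu\ge c\mu$.
Put $\eta:=10\alpha/(c\mu_*)$, so that $r_h(G)/\min_s\nu_s\le\eta$.

\paragraph{Propagating the residual.}
Dividing the first two lines of \eqref{eq:res} by $\nu$ gives $\|WK_h-K_{h+1}\|\le\eta$ and $\|K_h\tilde R-K_{h+1}\|\le\eta$.
Multiplying by $R$ on the right, or by $M$ on the left, extends these bounds and the third line to longer kernels.
Telescoping with \eqref{eq:contr} then gives, for $j,j'\ge h$ and $m\ge0$,
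\begin{equation}\label{eq:prop}
\begin{gathered}
 \|W_mK_j-K_{m+j}\|\le m\eta,\qquad \|K_j\tilde R_m-K_{j+m}\|\le m\eta,\\
 \|K_jD_\nu K_{j'}-K_{j+j'}\|\le\eta .
\end{gathered}
\end{equation}
Multiply the first family by $\mu$ on the right and sum over its last $j$ letters.
Since $\sum_{|w|=j}K^w\mu=\one$, we find that the two models forecast actions alike:
\begin{equation}\label{eq:fore}
 \|W_m\one-M_m\one\|\le m\eta .
\end{equation}

\paragraph{Splicing in the true model.}
The compactness argument of Lemma~\ref{lem:cancel} gives no rate.
We replace it by showing that, somewhere in a long product of $W$'s, $h$ consecutive factors can be exchanged for $M$'s.

\begin{lemma}[Splicing]\label{lem:splice}
For every $n\ge h$ and every state $t$ there is an $m$ with $0\le m\le n-h$ and
\[
 \|(W_h-M_h)W_me_t\|~\le~\frac1{\mu_*}\Big(\frac h{c\sqrt n}+3hn\eta\Big).
\]
\end{lemma}

\begin{proof}
Let $g^w(x):=[W^we_t]_x/[W^w\one]_x\in[0,1]$, with $0/0:=0$.
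On trajectories $s_0a_0...a_{n-1}s_n$ define $Z_i:=g^{a_i...a_{n-1}}(s_i)$ for $0\le i\le n$.
Write $\EE_W$ and $\EE_M$ for expectations under the two stationary processes.

Under $W$, $Z_i$ is the probability of $s_n=t$ given $s_0,...,s_i$ and all $n$ actions.
So it is a martingale with values in $[0,1]$, and $\sum_i\EE_W(Z_{i+1}-Z_i)^2\le\frac14$.
By Cauchy--Schwarz, $\sum_i\EE_W|Z_{i+1}-Z_i|\le\sqrt n/2$.
There are at least $n/2h$ disjoint windows of $h$ steps, so one of them, starting at some $j$, has
\[
 \sum_{i=j}^{j+h-1}\EE_W|Z_{i+1}-Z_i|~\le~h/\sqrt n .
\]

We transfer this bound to $M$.
The quantity $|Z_{i+1}-Z_i|\le1$ is a function of $(x,a,y,w):=(s_i,a_i,s_{i+1},a_{i+1}...a_{n-1})$.
This tuple has probability $G^a_{xy}[W^w\one]_y$ under $W$ and $F^a_{xy}[M^w\one]_y$ under $M$.
By $F\le G/c$ and \eqref{eq:fore},
$\EE_M|Z_{i+1}-Z_i|\le\frac1c\EE_W|Z_{i+1}-Z_i|+n\eta$. Summing over the window,
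\begin{equation}\label{eq:window}
 \EE_M|Z_{j+h}-Z_j|~\le~\frac h{c\sqrt n}+hn\eta .
\end{equation}

Let $m:=n-j-h$, and let $w$ and $w'$ range over words of lengths $h$ and $m$.
The left side of \eqref{eq:window} equals
$\sum_{xww'y}\mu_xM^w_{xy}[M^{w'}\one]_y\,|g^{w'}(y)-g^{ww'}(x)|$, which is at least
\[
 \sum_{xww'}\mu_x\Big|\sum_yM^w_{xy}[M^{w'}\one]_y\,g^{w'}(y)-[M^{ww'}\one]_x\,g^{ww'}(x)\Big| .
\]
Replace $M^{w'}\one$ by $W^{w'}\one$ and $M^{ww'}\one$ by $W^{ww'}\one$.
By \eqref{eq:fore} this changes the sum by at most $2n\eta\le2hn\eta$.
The sum becomes $\sum_x\mu_x\sum_{ww'}\big|[(M^w-W^w)W^{w'}e_t]_x\big|$, which is at least $\mu_*\|(W_h-M_h)W_me_t\|$.
\end{proof}

\paragraph{Putting the bounds together.}
We return to \eqref{eq:key}. By \eqref{eq:prop} its bracket has norm at most $n\eta$.
The family $\Delta=W_h-K_hD_\nu$ satisfies $\|\Delta X\|\le3\|X\|$ for all $X$, and $\|\Delta K_{j'}\|\le(h+1)\eta$ for $j'\ge h$.
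Fix $t$, take $m$ from Lemma~\ref{lem:splice}, and let $j:=n-h-m$. Then
\[
 \|\Delta W_jK_h\|~\le~\|\Delta K_{j+h}\|+3j\eta~\le~3n\eta .
\]
Using $M_h=K_hD_\mu$, we split column $t$ of $\Delta\tilde K_n$ as
\[
 \Delta\tilde K_ne_t~=~\nu_t^{-1}\Big[(\Delta W_jK_h)\,D_\mu W_me_t+\Delta W_j\,(W_h-M_h)W_me_t\Big].
\]
Since $\|W_me_t\|\le1$ and $\nu_t\ge c\mu_*$, and $t$ was arbitrary,
\begin{align*}
 \|\tilde K_{h+n}-K_{h+n}\|
 &~\le~\frac{3n\eta}{c\mu_*}+\frac3{c\mu_*^2}\Big(\frac h{c\sqrt n}+3hn\eta\Big)+n\eta\\
 &~\le~\frac{3h}{c^2\mu_*^2\sqrt n}+\frac{13hn\eta}{c\mu_*^2}
 ~\le~\Lambda h\Big(\frac3{\sqrt n}+130\,\alpha n\Big),
\end{align*}
because $\Lambda=1/(c^2\mu_*^3)$. Replacing $K_{h+n}$ by $B_{h+n}$ adds at most $\alpha$.

For each $(s,t)$, $\tilde B_{h+n}$ is obtained by normalizing $\tilde K_{h+n}$.
A nonnegative vector at $\ell_1$-distance less than one from a probability vector is nonzero, and normalizing it at most doubles that distance.
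This gives the stated bound. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Counter-Example for Shorter Horizons}\label{app:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We prove Proposition~\ref{prop:lower}.
The states are a root $o$, corridor states $(j,b,x)$ with $1\le j\le h$ and $b,x\in\{0,1\}$, and two exits $t_0,t_1$.
At every step the process jumps to $o$ with probability $\sigma$. Otherwise:
\begin{itemize}\itemsep=0ex
\item from $o$, action $a$ leads to $(1,a,x)$, where a fresh coin $x$ is $0$ with probability $q$;
\item $(j,b,x)$ leads to $(j+1,b,x)$ for $j<h$;
\item $(h,b,x)$ leads to $t_{b+x\bmod2}$, and both exits lead to $o$.
\end{itemize}
Take $q=\frac14$ for $M$ and $q=\frac34$ for $W$.
Both models are irreducible and have a loop at $o$.
Two copies couple at the first jump, so $\tau\le\lceil2/\sigma\rceil$.
The root has stationary probability at least $\sigma$, and following the corridors gives the bound on $\mu_*$.

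The jumps, the coins and the distance from the root are independent of the actions.
Let $n\le h$.
If the end state is $(j,b,x)$ with $j\le n$, then $a_{n-j}=b$, and the other actions remain independent and uniform.
Every other end state is either the root, or is reached without leaving the root during the $n$ steps, and then all actions remain independent and uniform.
In neither case does the posterior depend on $q$.
The undefined entries also agree, since the supports do.

At horizon $h+1$, the probability of $a_0=0$ given $s_0=o$ and $s_{h+1}=t_0$ is $q$.
Hence $\|\tilde B_{h+1}-B_{h+1}\|\ge2(\frac34-\frac14)=1$. \qed

\end{document}
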